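\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\res}{\textnormal{\textsc{res}}}
\newcommand{\nat}{\textnormal{\textsc{nat}}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\poly}{poly}

\title{Polynomial-Time High-Order Methods under the Minty Condition:\\
Lower Bounds and Optimal Query Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

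\begin{abstract}
Methods of order $p$ solve nonmonotone variational inequalities under the Minty condition with $O(\e^{-2/p})$ queries. Each of their steps requires the solution of a nonmonotone subproblem, and it has not been clear whether a polynomial-time algorithm can attain this bound. We show that in general it cannot, unless PPAD has randomized polynomial-time algorithms, and we determine the best attainable exponents. With Jacobians of accuracy $\delta$, the optimal number of queries for polynomial-time algorithms is $\delta\e^{-3/2}+\e^{-3/(p+1)}$ for the Stampacchia residue and $\delta\e^{-2}+\e^{-4/(p+1)}$ for the natural residual, up to an arbitrarily small power of $\e$ in the lower bound. Limited time therefore forces polynomially more queries from order three on for the first measure, and from order two on for the second. One single-loop randomized method attains both bounds on any compact convex set, and its only subproblems are projections.
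\end{abstract}

\section{Introduction}

Let $\X\subset\R^d$ be a compact convex set of diameter at most $D$, and let $F:\X\to\R^d$ be a smooth operator. The variational inequality (VI) asks for a point $\hat x\in\X$ with
\begin{equation}\label{eq:vi}
\la F(\hat x),x-\hat x\ra\ge0\quad\text{for all }x\in\X .
\end{equation}
We do not assume that $F$ is monotone. Instead we use the following classical and weaker condition.

\begin{assumption}[Minty condition]\label{as:minty}
There is $x^*\in\X$ such that $\la F(x),x-x^*\ra\ge0$ for all $x\in\X$.
\end{assumption}

\noindent{\bf First-order methods.}
Under Assumption~\ref{as:minty}, the extragradient method~\cite{korpelevich} finds an $\e$-solution of~\eqref{eq:vi} with $O(\e^{-2})$ operator evaluations and projections~\cite{danglan}. A variant of the ellipsoid method runs in time polynomial in $d$ and $\log(1/\e)$~\cite{afsz}, but its number of queries grows with $d$. In this paper all query bounds are independent of the dimension.

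\smallskip\noindent{\bf Second-order and high-order methods.}
A method of order $p$ uses $F$ and its first $p-1$ derivatives. For monotone VIs, the optimal query exponent is now known to be $2/(3p-1)$~\cite{zhangh,zhangx}. Under the Minty condition, Lin and Jordan~\cite{perseus} proved the bound $O(\e^{-2/p})$; see~\cite{vyas} for weak Minty conditions. Agafonov et al.~\cite{viji} extended the analysis to inexact derivatives. If the Jacobian has error $\delta$, their methods VIJI and VIHI need $O(\delta^2\e^{-2}+\e^{-2/p})$ queries.

\smallskip\noindent{\bf The nonmonotone subproblem.}
The methods of~\cite{perseus,viji} solve a VI for a regularized Taylor model at every step. When $F$ is not monotone, the model need not be monotone, and~\cite[Section~3]{viji} points out that this step then becomes difficult. Indeed, affine VIs on a cube and quadratic VIs on a Euclidean ball are PPAD-hard (see~\cite{apy} and the references there). This does not give a lower bound for~\eqref{eq:vi}, because the original problem is solvable in polynomial time and an algorithm may avoid the subproblem. It does suggest two questions:
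\begin{center}
\emph{How many queries can derivatives save if the algorithm must run in polynomial time?\\
How accurate must the Jacobian be to obtain this saving?}
\end{center}

\noindent{\bf Optimality measures.}
We consider two standard measures, the Stampacchia residue used in~\cite{perseus,viji} and the natural residual:
\[
\res(x)=\sup_{u\in\X}\la F(x),x-u\ra,
\qquad
\nat(x)=L\,\bigl\|x-\Pi\bigl(x-\tfrac1LF(x)\bigr)\bigr\| .
\]
Here $\Pi$ is the projection onto $\X$ and $L$ is the Lipschitz bound of Section~\ref{sec:prelim}. Each measure vanishes exactly at the solutions of~\eqref{eq:vi}.

\smallskip\noindent{\bf Contributions.}
Fix $p\ge2$, and treat the diameter and the smoothness constants as constants. Put
\begin{equation}\label{eq:T}
T_\alpha(\e,\delta)=\delta\,\e^{-\alpha}+\e^{-2\alpha/(p+1)},
\qquad\text{where }\alpha=\tfrac32\text{ for }\res\text{ and }\alpha=2\text{ for }\nat .
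\end{equation}
\begin{enumerate}[noitemsep,topsep=2pt,leftmargin=16pt]
\item We give a randomized polynomial-time method that reaches accuracy $\e$ with $O(T_\alpha)$ queries and $O(\e^{-\alpha})$ projections. It also allows errors in the derivatives of every order.
\item We prove that no randomized polynomial-time algorithm improves $T_\alpha$ by a factor $\e^{c}$, for any $c>0$, unless PPAD is solvable in randomized polynomial time.
\item As a consequence, the bound $O(\e^{-2/p})$ is attainable in polynomial time for $\res$ when $p=2$. Under the same hypothesis it is unattainable for $\res$ when $p\ge3$ and for $\nat$ when $p\ge2$ (Table~\ref{tab}).
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
 & $p=2$ & $p=3$ & $p=4$ & general $p\ge2$\\
\midrule
Unlimited time, upper bound~\cite{perseus,viji} & $1$ & $2/3$ & $1/2$ & $2/p$\\
Polynomial time, $\res$ (this paper) & $1$ & $3/4$ & $3/5$ & $3/(p+1)$\\
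Polynomial time, $\nat$ (this paper) & $4/3$ & $1$ & $4/5$ & $4/(p+1)$\\
\bottomrule
\end{tabular}
\caption{Exponent of $1/\e$ in the number of queries when $\delta=0$. The last two rows are optimal unless PPAD is solvable in randomized polynomial time.}
\label{tab}
\end{table}

\noindent{\bf Comparison with Agafonov et al.~\cite{viji} and Anagnostides, Panageas and Yan~\cite{apy}.}
Our oracle and our regularized model come from~\cite{viji}. Theorems~3.4 and~7.3 there are stated for $\res$. Their proofs bound the difference between $F$ and the regularized model at the output, so they give the same bound for $\nat$ when the subproblems are solved exactly. The lower bound in~\cite{viji} concerns monotone operators and a restricted class of methods, and it does not involve running time. On general convex sets, the best published dimension-free bound that we know for a polynomial-time method is the extragradient bound $O(\e^{-2})$.

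The work~\cite{apy} classifies the time complexity of explicitly given affine and quadratic VIs on $\ell_p$ balls, without the Minty condition. We use its quadratic selector equations in one of our two reductions. Our instances differ in that they satisfy the Minty condition. They are easy given enough time, and also easy given enough queries. They are hard only when both resources are limited.

\section{Preliminaries}\label{sec:prelim}

\noindent{\bf Notation.}
Norms are Euclidean for vectors and operator norms for multilinear maps. The normal cone to $\X$ at $x$ is $N_\X(x)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $p$. If $\nu\in N_\X(x)$, then $x=\Pi(x+\nu/L)$, and hence
\begin{equation}\label{eq:nat}
\nat(x)\le\|F(x)+\nu\| .
\end{equation}

\noindent{\bf Taylor approximation and oracle feedback.}
We use the operator-norm form of the inexact oracle of~\cite{viji}.

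\begin{assumption}\label{as:oracle}
The derivative $\nabla^{p-1}F$ is $\delta_p$-Lipschitz on $\X$. A query at $v\in\X$ returns $F(v)$ and tensors $G_1,\dots,G_{p-1}$ with $\|G_i-\nabla^iF(v)\|\le\delta_i$. The tensors may depend on the history of the run.
\end{assumption}

The model at $v$ and its error modulus are
\[
\Psi_v(x)=F(v)+\sum_{i=1}^{p-1}\tfrac1{i!}G_i[x-v]^i,
\qquad
\ell(r)=\sum_{i=1}^{p}\tfrac{\delta_i}{i!}\,r^{i-1}.
\]
For $x,v\in\X$ and $r=\|x-v\|$, Taylor's theorem for $F$ and for $\nabla F$ gives
\begin{equation}\label{eq:taylor}
\|F(x)-\Psi_v(x)\|\le r\,\ell(r),
\qquad
\|\nabla F(x)-\nabla\Psi_v(x)\|\le p\,\ell(r).
\end{equation}
One further constant sets the overall scale.

\begin{assumption}\label{as:scale}
On $\X$, the operator $F$ is $L$-Lipschitz and $\nabla F$ is $(L/D)$-Lipschitz. Moreover, $\ell(D)\le L$.
\end{assumption}

\noindent{\bf Model of computation.}
For statements about running time we use a normalized class of instances. A \emph{normalized instance} has the following properties.
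\begin{itemize}[noitemsep,topsep=2pt,leftmargin=16pt]
\item The domain is the product of a unit ball and a set $\Y$. The set $\Y$ is a unit ball, or a cube $[0,r]^n$ inside the unit ball with $r$ rational.
\item Assumption~\ref{as:minty} holds, and $\|\nabla^iF\|\le1$ on $\X$ for $0\le i\le p$.
\item The Jacobian has error $\delta_1=\delta\in[0,1]$, and $\delta_2=\dots=\delta_{p-1}=0$.
\end{itemize}
For these instances we fix $\delta_p=1$ and $L=D=4$, so that Assumption~\ref{as:scale} holds.

An \emph{efficient algorithm} is a randomized oracle Turing machine. It receives $\X$ and rationals $\e\in(0,1)$ and $\delta$, and runs in time polynomial in $d$, $1/\e$ and the input length. A query consists of a rational point of $\X$ and a precision $\beta$ written in unary. The entries of the answer are returned as multiples of $2^{-\beta}$ with error at most $2^{-\beta}$. For every normalized instance and every such oracle, the algorithm must output, with probability at least $2/3$, a point of $\X$ whose chosen residual is at most $\e$.

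\section{VIRR algorithm}\label{sec:method}

Our method, VIRR ({\bf V}ariational {\bf I}nequalities with {\bf R}andom {\bf R}efresh), is listed as Algorithm~\ref{alg}.

\smallskip\noindent{\bf The model and the step.}
The method keeps a running point $z_k$, the last query point $v_k$, and a moving average $w_k$. Given a stepsize $\tau$ and a window length $m$, define
\begin{equation}\label{eq:model}
\Omega_k(x)=\Psi_{v_k}(x)+2\ell(\|x-v_k\|)(x-v_k)+\tfrac1{m\tau}(x-w_k).
\end{equation}
The method does not solve the VI for $\Omega_k$. It takes one forward-backward-forward step~\cite{tseng} on it, which needs no query.

\smallskip\noindent{\bf Random refresh.}
After each step, the oracle is called with probability proportional to $\ell(\|x_k-v_k\|)$. The observed model error is then subtracted with an importance weight. This makes the step unbiased, and by~\eqref{eq:taylor} the regularizer in~\eqref{eq:model} pays for the added variance. Anchoring at a randomly refreshed point is borrowed from~\cite{alacaoglu}, and skipping an expensive operation at random also appears in~\cite{proxskip}. Here the probability depends on the distance to the last query, which is what produces a high-order rate.

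\begin{algorithm}[t]
\caption{VIRR}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $z_0\in\X$, an integer $m\ge4$, parameters $L,\delta_1,\dots,\delta_p$.
\STATE \textbf{Initialization:} set $\tau=1/(16pL)$ and $v_0=w_0=z_0$, and query the oracle at $v_0$.
\FOR{$k=0,1,\dots,m^3+m-1$}
\STATE Set $y_k=\Pi(z_k)$, \ $x_k=\Pi(z_k-\tau\Omega_k(y_k))$, \ $z_k'=x_k-\tau(\Omega_k(x_k)-\Omega_k(y_k))$.
\STATE Set $w_{k+1}=w_k+\frac1m(x_k-w_k)$ and $\pi_k=2\tau\,\ell(\|x_k-v_k\|)$.
\STATE With probability $\pi_k$: query at $x_k$, set $z_{k+1}=z_k'-\frac{\tau}{\pi_k}(F(x_k)-\Psi_{v_k}(x_k))$ and $v_{k+1}=x_k$.
\STATE Otherwise: set $z_{k+1}=z_k'$ and $v_{k+1}=v_k$, and keep the model.
\ENDFOR
\STATE Draw $t$ uniformly from $\{0,\dots,m^3-1\}$.
\STATE \textbf{Output:} $x_t$ for $\nat$, and $\bar x=\frac1m\sum_{k=t}^{t+m-1}x_k$ for $\res$.
\end{algorithmic}
\end{algorithm}

\smallskip\noindent{\bf Convergence.}
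For $\res$ we average over a window in which the iterates move little, so that $F$ is almost affine there. Averaging of this kind is familiar from nonconvex minimization~\cite{lilin,cutkosky}.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:minty}, \ref{as:oracle} and~\ref{as:scale} hold. Algorithm~\ref{alg} uses $O(m^3)$ projections and model evaluations, and its outputs satisfy
\[
\E\,\res(\bar x)=O\Bigl(\frac{LD^2}{m^2}\Bigr),
\qquad
\E\,\nat(x_t)=O\Bigl(\frac{LD}{m^{3/2}}\Bigr).
\]
The expected number of queries is
\begin{equation}\label{eq:queries}
1+O\Bigl(\sum_{i=1}^p\Bigl(\frac{m^3\delta_iD^{i-1}}{L}\Bigr)^{2/(i+1)}\Bigr).
\end{equation}
\end{theorem}

For example, take $p=2$, a $\delta$-inexact Jacobian, and $\nabla F$ with Lipschitz constant $L_1$. The expected numbers of queries for $\res$ and for $\nat$ are, respectively,
\[
O\Bigl(1+\frac{\delta L^{1/2}D^3}{\e^{3/2}}+\frac{L^{1/3}L_1^{2/3}D^{8/3}}{\e}\Bigr)
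\quad\text{and}\quad
O\Bigl(1+\frac{\delta LD^2}{\e^2}+\Bigl(\frac{LL_1D^3}{\e^2}\Bigr)^{2/3}\Bigr).
\]
Unlike the bounds of~\cite{viji}, these involve the Lipschitz constant of $F$ itself.

\begin{corollary}\label{cor:upper}
For each of the two measures, there is an efficient algorithm that makes $O(T_\alpha(\e,\delta))$ queries on every normalized instance.
\end{corollary}

Since $\delta\e^{-3/2}\le\frac12(\delta^2\e^{-2}+\e^{-1})$, the corollary shows in particular that the dependence of VIJI on $\e$ and $\delta$ can be attained for $\res$ in polynomial time.

\section{The lower bound}\label{sec:lower}

The next theorem shows that both terms of $T_\alpha$ are necessary. It places no restriction on how an algorithm generates its points.

\begin{theorem}\label{thm:lower}
Fix $p\ge2$, a constant $c>0$, and one of the two measures, with $\alpha$ as in~\eqref{eq:T}. Let $\delta(\e)\in[0,1]\cap\mathbb Q$ be any function computable in polynomial time, for instance $\delta\equiv0$. Suppose that an efficient algorithm makes
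\[
O\bigl(\e^{c}\,T_\alpha(\e,\delta(\e))\bigr)
\]
queries on all normalized instances with $\delta=\delta(\e)$, in all dimensions. Then every problem in PPAD can be solved in randomized polynomial time.
\end{theorem}

\noindent{\bf Where the exponents come from.}
We encode a PPAD-complete problem by a polynomial operator $H$ of degree $q$, and shrink it to a small scale $r$. Up to factors polynomial in the size of the problem, a point with residual $r^q$ solves it. However, $H$ violates the Minty inequality by at most $r^{q+1}$. For $\nat$ we can take $q=1$ on a small cube. For $\res$ we take $q=2$ on the unit ball.

We then add a second block of variables. It satisfies the Minty inequality with a margin of order $\delta/T+T^{-(p+1)/2}$ everywhere outside a region that $T$ queries cannot reach. Inside that region $H$ is switched off. The combined operator satisfies the Minty condition as soon as
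\[
\delta/T+T^{-(p+1)/2}\gtrsim r^{q+1}\approx\e^{1+1/q},
\]
which is the condition $T\lesssim T_\alpha$ with $\alpha=1+1/q$. An algorithm with fewer queries never sees $H$ switched off, so it has to solve the hard problem.

\smallskip\noindent{\bf The required accuracy of the Jacobian.}
The two terms of $T_\alpha$ balance at $\delta=\e^{\alpha(p-1)/(p+1)}$. Up to small powers of $\e$, this is the largest error that leaves the complexity of efficient algorithms unchanged. For $p=2$ it equals $\e^{1/2}$ for $\res$ and $\e^{2/3}$ for $\nat$. For example, let $p=2$ and $\delta=\e^{1/2}$. Then $O(\e^{-1})$ queries give $\nat\le\e$ with unlimited time, while the optimal exponent for efficient algorithms is $3/2$.

\section{Conclusion}

We determined the query exponents of polynomial-time methods of every order $p\ge2$ for VIs under the Minty condition, with exact or inexact Jacobians. The lower bound is conditional on the hardness of PPAD and loses an arbitrarily small power of $\e$. It concerns the dependence on $\e$ and $\delta$, with the other constants normalized. Two questions remain open. The first is whether a deterministic polynomial-time method can match VIRR. The second is whether the same exponents are optimal for operators that come from min-max problems.

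\appendix

\section{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:upper}}

\subsection{The descent lemma}

We use the notation
\begin{gather*}
a_k=\|x_k-z_k\|,\qquad r_k=\|x_k-v_k\|,\qquad s_k=\|x_k-w_k\|,\qquad
\Delta_k=a_k^2+\pi_kr_k^2+\tfrac1m s_k^2,\\
e_k=F(x_k)-\Psi_{v_k}(x_k),\qquad
\nu_k=\tfrac1\tau(z_k-x_k)-\Omega_k(y_k),\qquad
g_k=F(x_k)+\nu_k .
\end{gather*}
The definition of $x_k$ gives $\nu_k\in N_\X(x_k)$. Assumption~\ref{as:scale} gives $\pi_k\le1/16$, and~\eqref{eq:taylor} gives
\begin{equation}\label{eq:err}
\tau\|e_k\|\le\tfrac12\pi_kr_k .
\end{equation}
If $\pi_k=0$, then $e_k=0$, and we read $e_k/\pi_k$ as $0$.

The map $h\mapsto\ell(\|h\|)h$ is $p\ell(D)$-Lipschitz on the ball of radius $D$. Together with~\eqref{eq:taylor}, this shows that $\tau\Omega_k$ is Lipschitz on $\X$ with constant $\tau(1+3p)L+1/m\le1/2$. Since $\|x_k-y_k\|=\|\Pi(x_k)-\Pi(z_k)\|\le a_k$, we get
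\begin{equation}\label{eq:half}
\|z_k'-x_k\|\le\tfrac12a_k .
\end{equation}
Finally, the definitions of $z_k'$, $\nu_k$ and $\Omega_k$ give
\begin{equation}\label{eq:step}
z_k-z_k'=\tau(\Omega_k(x_k)+\nu_k)=\tau g_k-\tau e_k+\pi_k(x_k-v_k)+\tfrac1m(x_k-w_k).
\end{equation}

\begin{lemma}\label{lem:descent}
We have $\E\sum_k\Delta_k\le6D^2$, and $\tau^2\|g_k\|^2\le3\Delta_k$ for every $k$.
\end{lemma}

\begin{proof}
Consider the Lyapunov function
\[
\mathcal E_k=\|z_k-x^*\|^2+\|v_k-x^*\|^2+\|w_k-x^*\|^2 .
\]
Write $h=x_k-x^*$, and let $\E_k$ be the expectation conditional on everything before the $k$-th coin. By~\eqref{eq:half},
\[
\|z_k'-x^*\|^2-\|z_k-x^*\|^2=\|z_k'-x_k\|^2-a_k^2-2\la z_k-z_k',h\ra\le-\tfrac34a_k^2-2\la z_k-z_k',h\ra .
\]
By~\eqref{eq:err}, \eqref{eq:half} and $\frac12\pi_kr_ka_k\le\frac14\pi_kr_k^2+\frac14a_k^2$,
\begin{align*}
\E_k\|z_{k+1}-x^*\|^2-\|z_k'-x^*\|^2
&=-2\tau\la e_k,h\ra-2\tau\la e_k,z_k'-x_k\ra+\tau^2\|e_k\|^2/\pi_k\\
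&\le-2\tau\la e_k,h\ra+\tfrac12\pi_kr_k^2+\tfrac14a_k^2 .
\end{align*}
For the other two terms, the update rules and convexity of the squared norm give
\begin{align*}
\E_k\|v_{k+1}-x^*\|^2-\|v_k-x^*\|^2&=\pi_k\bigl(2\la x_k-v_k,h\ra-r_k^2\bigr),\\
\|w_{k+1}-x^*\|^2-\|w_k-x^*\|^2&\le\tfrac1m\bigl(2\la x_k-w_k,h\ra-s_k^2\bigr).
\end{align*}
Add these four relations. By~\eqref{eq:step}, the inner products sum to $-2\tau\la g_k,h\ra$. This is nonpositive, by the Minty condition and $\nu_k\in N_\X(x_k)$. Hence $\E_k\mathcal E_{k+1}\le\mathcal E_k-\frac12\Delta_k$, and the first claim follows from $\mathcal E_0\le3D^2$.

By \eqref{eq:err}--\eqref{eq:step}, $\tau\|g_k\|\le\frac32a_k+\frac32\pi_kr_k+\frac1ms_k$. The Cauchy--Schwarz inequality then gives
$\tau^2\|g_k\|^2\le(\frac94+\frac94\pi_k+\frac1m)\Delta_k\le3\Delta_k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\noindent{\bf Number of queries.}
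The expected number of queries is $1+\E\sum_k\pi_k$. We have $\pi_k=\sum_{i=1}^p\gamma_ir_k^{i-1}$ with $\gamma_i=2\tau\delta_i/i!$. Lemma~\ref{lem:descent} gives $\E\sum_k\gamma_ir_k^{i+1}\le6D^2$ for each $i$. There are at most $2m^3$ iterations, so H\"older's inequality yields
\[
\E\sum_k\gamma_ir_k^{i-1}\le(6D^2)^{\frac{i-1}{i+1}}\,(2m^3\gamma_i)^{\frac2{i+1}} .
\]
Summing over $i$ proves~\eqref{eq:queries}.

\smallskip\noindent{\bf The natural residual.}
The index $t$ is uniform and independent of the run. Lemma~\ref{lem:descent} therefore gives $\E\|g_t\|^2\le18D^2/(\tau^2m^3)$. Now apply~\eqref{eq:nat}.

\smallskip\noindent{\bf The Stampacchia residue.}
Let $W=\{t,\dots,t+m-1\}$, let $\av$ denote the average over $k\in W$, and put $\rho=D/m$. A fixed index lies in $W$ with probability at most $m^{-2}$. Lemma~\ref{lem:descent} thus gives
\begin{equation}\label{eq:window}
\E\sum_{k\in W}\Delta_k\le6\rho^2,
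\qquad
\E\,\Delta_j\le6\rho^2/m\quad\text{for }j\in\{t,t+m\}.
\end{equation}

\emph{Step 1: the iterates in the window are close to each other.}
For $t\le j\le t+m$ we have $\|w_j-w_t\|\le\av s_k$. Hence
\[
V:=\av\|x_k-\bar x\|^2\le\av\|x_k-w_t\|^2\le4\av s_k^2 .
\]
By~\eqref{eq:window}, $\E V\le24\rho^2$ and $\E\|w_{t+m}-w_t\|=O(\rho)$.

\emph{Step 2: the average of $g_k$ is small.}
Let $I_k$ be the indicator of a query at iteration $k$. Put
\[
S_k=z_k+v_k+w_k,\qquad b_k=x_k-v_k-\tau e_k/\pi_k .
\]
Then $\|b_k\|\le\frac32r_k$, and~\eqref{eq:step} gives
\begin{equation}\label{eq:S}
S_{k+1}-S_k=-\tau g_k+(I_k-\pi_k)b_k .
\end{equation}
The last terms are martingale differences, so
\[
\E\Bigl\|\sum_{k\in W}(I_k-\pi_k)b_k\Bigr\|^2\le\tfrac94\,\E\sum_{k\in W}\pi_kr_k^2=O(\rho^2).
\]

We claim that $\E\|S_{t+m}-S_t\|=O(\rho)$. Step~1 bounds the increment of $w$. For $j\in\{t,t+m\}$, \eqref{eq:window} gives $\E\|z_j-w_j\|\le\E(a_j+s_j)=O(\rho)$, which bounds the increment of $z$. For $v$ we use that $\ell$ is nondecreasing, and distinguish two cases.
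\begin{itemize}[topsep=2pt,leftmargin=16pt]
\item If $2\tau\ell(\rho)\le1/m$, then $\pi_kr_k\le\rho/m+\pi_kr_k^2/\rho$. Hence
$\E\|v_{t+m}-v_t\|\le\E\sum_{k\in W}\pi_kr_k\le7\rho$.
\item If $2\tau\ell(\rho)>1/m$, then $r_j^2\le\rho^2+m\pi_jr_j^2$. For $j\in\{t,t+m\}$ this gives $\E r_j^2\le7\rho^2$, and so $\E\|v_j-w_j\|\le\E(r_j+s_j)=O(\rho)$.
\end{itemize}
This proves the claim. Summing~\eqref{eq:S} over $W$, we obtain
\[
\E\|\av g_k\|=O\bigl(\rho/(m\tau)\bigr)=O(LD/m^2).
\]

\emph{Step 3: conclusion.}
For $u\in\X$,
\[
\la F(\bar x),\bar x-u\ra=\la F(\bar x)-\av F(x_k),\bar x-u\ra+\la\av g_k,\bar x-u\ra+\av\la\nu_k,u-\bar x\ra .
\]
Expand $F$ at $\bar x$. The linear terms average to zero, so $\|F(\bar x)-\av F(x_k)\|\le\frac{L}{2D}V$. For the last term we use $\nu_k\in N_\X(x_k)$ and $\av(x_k-\bar x)=0$:
\[
\av\la\nu_k,u-\bar x\ra\le\av\la\nu_k,x_k-\bar x\ra
=\av\la g_k-F(x_k)+F(\bar x),x_k-\bar x\ra\le\tfrac1{2L}\av\|g_k\|^2+\tfrac32LV .
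\]
Therefore
\[
\res(\bar x)\le D\|\av g_k\|+2LV+\tfrac1{2L}\av\|g_k\|^2 .
\]
Lemma~\ref{lem:descent} and~\eqref{eq:window} give $\E\av\|g_k\|^2\le18\rho^2/(m\tau^2)$. With Steps~1 and~2, each of the three terms has expectation $O(LD^2/m^2)$. \qed

\subsection{Proof of Corollary~\ref{cor:upper}}

Take $m=\lceil C\e^{-\alpha/3}\rceil$ with a large constant $C$. Run Algorithm~\ref{alg} with $\delta_i+m^{-3}$ in place of $\delta_i$ for $i<p$. The condition $\ell(D)\le4$ still holds, the bound~\eqref{eq:queries} is $O(T_\alpha)$, and now $\pi_k=\Omega(m^{-3})$. In exact arithmetic the expected residual is at most $\e/20$. By Markov's inequality, with probability at least $0.8$ the residual is at most $\e/2$ and the number of queries is at most ten times the bound~\eqref{eq:queries}. We abort any run that exceeds this number.

It remains to account for rounding. Work with $\beta$ bits and round towards zero, which preserves membership in $\X$. Compare this run with an exact run that uses the same random numbers and the same tensors $G_i$, together with exact values of $F$. The states are bounded, since $\|z_{k+1}-x_k\|\le D$. For fixed tensors and a fixed outcome of the coin, both $\pi_k$ and the next state are $\poly(m)$-Lipschitz functions of the current state. So, as long as the coins agree, the runs differ by at most $2^{-\beta}\poly(d)\,m^{O(m^3)}$.

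For a suitable $\beta=\poly(m,d)$, all coins agree with probability at least $0.99$. While they agree, the tensors satisfy Assumption~\ref{as:oracle} for the exact run with the enlarged $\delta_i$. After a disagreement we give the exact run exact derivatives, so Theorem~\ref{thm:upper} applies to it. Both residuals are $O(1)$-Lipschitz on $\X$. Hence the rounded run succeeds with probability greater than $2/3$, and its running time is polynomial. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Throughout this section, $q=1$ for $\nat$ and $q=2$ for $\res$, so that $\alpha=1+1/q$. The word \emph{residual} refers to the chosen measure.

\subsection{A hard operator that almost satisfies the Minty condition}

An instance of \textsc{Pure-Circuit} has $n$ nodes, and each node is the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node, subject to the following rules.
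\begin{itemize}[noitemsep,topsep=2pt,leftmargin=16pt]
\item A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
\item A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.
\end{itemize}
Finding a solution is PPAD-complete~\cite[Theorem~2.1]{pure}.

\begin{lemma}\label{lem:gadget}
There is an integer constant $C_0$ with the following property. Given a \textsc{Pure-Circuit} instance with $n$ nodes, put $M=C_0n$, and let $r\in(0,1/M]$ be rational. One can construct in polynomial time a polynomial operator $H$ of degree at most $q$ on a set $\Y$, which is $[0,r]^n$ if $q=1$ and a unit ball if $q=2$, such that:
\begin{enumerate}[label=\textup{(\roman*)},noitemsep,topsep=2pt]
\item $\|\nabla^iH\|\le1$ on $\Y$ for all $i\ge0$;
\item $\la H(y),y\ra\ge-r^{q+1}$ for all $y\in\Y$;
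\item for every $\kappa\in(0,1]$, a point of $\Y$ whose residual for $\kappa H$ is at most $\kappa r^q/M$ yields a solution of the circuit in polynomial time.
\end{enumerate}
\end{lemma}

\begin{proof}
Define an affine map $h:\R^n\to\R^n$ as follows. For a NOR gate with inputs $i,i'$ and output $j$, put $h_j(z)=z_i+z_{i'}-\frac12$. For a PURIFY gate with input $i$ and outputs $j,j'$, put $h_j(z)=\frac13-z_i$ and $h_{j'}(z)=\frac23-z_i$. Call $z\in[-0.1,1.1]^n$ \emph{consistent} if, for all $j$,
\[
h_j(z)\ge\tfrac16\ \Rightarrow\ z_j\le0.1,
\qquad
h_j(z)\le-\tfrac16\ \Rightarrow\ z_j\ge0.9 .
\]
Read $z_j\le0.1$ as $0$, read $z_j\ge0.9$ as $1$, and read other values as $\bot$. A consistent $z$ then solves the circuit. For NOR, two inputs $0$ give $h_j\le-0.3$, and an input $1$ gives $h_j\ge0.3$. For PURIFY, the input $0$ gives $h_j,h_{j'}\ge\frac16$, and the input $1$ gives $h_j,h_{j'}\le-\frac16$. For any input, $h_{j'}-h_j=\frac13$ forces $h_{j'}\ge\frac16$ or $h_j\le-\frac16$.

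\smallskip\emph{Case $q=1$.}
Let $H(y)=\frac r{2n}h(y/r)$ and $z=y/r\in[0,1]^n$. Properties (i) and (ii) follow from $|h_j(z)|\le\frac32$ and $\|\nabla h\|\le\sqrt{2n}$. For (iii), suppose that $h_j(z)\ge\frac16$. Then $\kappa H_j(y)\ge\kappa r/(12n)$. The $j$-th coordinate shows that the natural residual is at least $\min\{\kappa H_j(y),4y_j\}$. If $C_0>12$, this forces $4y_j\le r/M$, and hence $z_j\le0.1$. The other implication is symmetric, so $z$ is consistent.

\smallskip\emph{Case $q=2$.}
We use the two-dimensional selector equations of~\cite{apy}, which produce the function $1/(1+t^2)$. We take the selectors as the only variables, because this gives (ii). Fix once and for all a function
\[
\phi(t)=\sum_{l=1}^{K}\frac{c_l}{1+(a_lt+b_l)^2}
\]
with rational coefficients such that
\[
-0.05\le\phi\le1.05\ \text{ on }\R,\qquad
\phi\ge0.95\ \text{ on }[-2,-\tfrac16],\qquad
\phi\le0.05\ \text{ on }[\tfrac16,2].
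\]
To see that $\phi$ exists, take a continuous, compactly supported function with values in $[0,1]$ that equals $1$ and $0$ on these two intervals. Its convolutions with the Poisson kernels converge to it uniformly. Each convolution is a uniform limit of Riemann sums of the above form.

Let $R$ be the rotation of $\R^2$ by a right angle, and let $\mathbf e=(1,0)$. For variables $\zeta_{jl}\in\R^2$ with $j\le n$ and $l\le K$, define
\[
z_j(\zeta)=\sum_lc_l\la\mathbf e,\zeta_{jl}\ra,
\qquad
Q_{jl}(\zeta)=\bigl(I+(a_lh_j(z(\zeta))+b_l)R\bigr)\zeta_{jl}-\mathbf e .
\]
The map $Q$ is quadratic. Since $R$ is skew-symmetric,
\begin{equation}\label{eq:diss}
\la Q(\zeta),\zeta\ra=\sum_{j,l}\bigl(\|\zeta_{jl}\|^2-\la\mathbf e,\zeta_{jl}\ra\bigr)\ge-nK/4
\quad\text{for all }\zeta .
\end{equation}
The matrix $(I+tR)^{-1}$ has norm at most $1$, and its top left entry is $1/(1+t^2)$. Hence
\[
|z_j-\phi(h_j(z))|\le\|Q(\zeta)\|\sum_l|c_l| .
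\]
If the right side is at most $0.05$, then $z\in[-0.1,1.1]^n$. It follows that $|h_j(z)|\le2$, and so $z$ is consistent.

Put $H(y)=r^2Q(y/r)/M_0$. The polynomial map $r^2Q(y/r)$ has $O(n)$ monomials with bounded coefficients. So an integer $M_0=O(n)$ with $M_0\ge nK$ gives (i), and~\eqref{eq:diss} gives (ii). On the unit ball, the Stampacchia residue of $\kappa H$ equals $\kappa(\la H(y),y\ra+\|H(y)\|)$. If it is at most $\kappa r^2/M$, then $\|H(y)\|\le r^2/M+r^3\le2r^2/M$. This means that $\|Q(y/r)\|\le2M_0/M$. For large $C_0$, the point $z(y/r)$ is therefore consistent.
\end{proof}

\subsection{Restoring the Minty condition}

The second block consists of two chains in random directions, in the tradition of~\cite{woodworth,carmon}. Let $N$ be a positive integer, and put
\[
d_0=N+25600N^5,\qquad s=N^{-1/2},\qquad\theta=1-\tfrac1{2N}.
\]
Note that $\theta^i\in[\frac12,1]$ for $0\le i\le N$. Let $U_1,\dots,U_N$ be orthogonal $d_0\times d_0$ matrices. Let $u_0$ be the first coordinate vector, and put $u_i=U_iu_{i-1}$.

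The new variable $x=(x^1,\dots,x^N)$ ranges over the unit ball of $(\R^{d_0})^N$. With the conventions $x^0=su_0$ and $\xi_0=1$, define
\[
\xi_i(x)=\frac{\la u_i,x^i\ra}{s\theta^i},\qquad
\sigma(x)=\frac1N\sum_{i=1}^N\xi_i(x),\qquad
x^*=(s\theta^iu_i)_{i=1}^N .
\]
Then $\|x^*\|\le1$, $\sigma(x^*)=1$ and $\|\nabla\sigma\|\le2$.

Fix a nondecreasing $C^p$ function $\psi$, piecewise polynomial with rational coefficients, that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Put
\[
A(x)^i=x^i-\theta U_ix^{i-1},\qquad
Z(x)^i=-s^p\,\psi(\xi_{i-1})\bigl(1-\psi(\xi_i)\bigr)u_i,\qquad
\chi(x)=1-\psi(\sigma(x)).
\]
On the product of the unit ball and $\Y$, define
\begin{equation}\label{eq:F}
F(x,y)=\kappa\bigl(\delta A(x)+Z(x),\ \chi(x)H(y)\bigr).
\end{equation}
The oracle returns the value of $F$ and the derivatives of $\kappa(Z,\chi H)$. Thus it omits the constant Jacobian of $\kappa\delta A$.

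\begin{lemma}\label{lem:valid}
There is a rational $\kappa\in(0,\frac12]$, depending only on $p$, such that~\eqref{eq:F} is a normalized instance whenever
\begin{equation}\label{eq:margin}
r^{q+1}\le\frac{\delta}{32N}+\frac1{4N^{(p+1)/2}} .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Smoothness.}
The map $A$ is affine, $A(x^*)=0$ and $\|\nabla A\|\le2$. In particular, the Jacobian error is at most $\delta$. Next, $\|Z\|\le s^p\sqrt N\le1$. Let $1\le j\le p$, and let $h_1,\dots,h_j$ be unit vectors. The $i$-th block of $\nabla^jZ[h_1,\dots,h_j]$ has norm at most $O(s^{p-j})(\|h_1^{i-1}\|+\|h_1^i\|)$, where $h_1^0=0$. Summing the squares gives $\|\nabla^jZ\|=O(1)$. The derivatives of $\chi H$ of orders $0,\dots,p$ are $O(1)$, by $\|\nabla\sigma\|\le2$ and Lemma~\ref{lem:gadget}(i). So a small $\kappa$ gives $\|\nabla^jF\|\le1$ for $0\le j\le p$.

\emph{The Minty condition.}
We verify it at the point $(x^*,0)$. First, $\la A(x),x-x^*\ra\ge(1-\theta)\|x-x^*\|^2$. If $\chi(x)>0$, then $\sigma(x)<\frac12$, and so $\|x-x^*\|\ge\frac14$. In all cases,
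\[
\la A(x),x-x^*\ra\ge\frac{\chi(x)}{32N}.
\]
Second, write $\psi_i=\psi(\xi_i(x))$. Since $\psi_i<1$ implies $\xi_i<\frac12$,
\[
\la Z(x),x-x^*\ra=s^{p+1}\sum_{i=1}^N\theta^i\psi_{i-1}(1-\psi_i)(1-\xi_i)\ge\frac{s^{p+1}}4\sum_{i=1}^N\psi_{i-1}(1-\psi_i).
\]
Each term of the last sum is at least $\max\{0,\psi_{i-1}-\psi_i\}$. Choose $j\ge1$ with $\xi_j\le\sigma$. By telescoping, the sum is at least $1-\psi_j\ge\chi(x)$. With Lemma~\ref{lem:gadget}(ii), we obtain
\[
\la F(x,y),(x-x^*,y)\ra\ge\kappa\chi(x)\Bigl(\frac\delta{32N}+\frac{s^{p+1}}4-r^{q+1}\Bigr)\ge0 .\qedhere
\]
\end{proof}

\subsection{Few queries do not reach the cutoff}

Now let $U_1,\dots,U_N$ be independent and Haar distributed. At precision $\beta$, the oracle rounds each entry $a$ to $2^{-\beta}\lfloor2^\beta a+\omega\rfloor$, with a fresh $\omega$ uniform in $[0,1)$. Consider an algorithm with at most $T$ queries, where $256(T+1)\le N$. Repeating queries if necessary, we assume that it makes exactly $T$. Denote the query points by $(x_t,y_t)$, and treat the output as query $T+1$.

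\begin{lemma}\label{lem:hide}
With probability at least $0.99$, the output satisfies $\chi(x_{T+1})=1$.
\end{lemma}

\begin{proof}
Consider an \emph{ideal run}. In it, query $t$ is answered as if $\psi(\sigma)$ and all $\psi(\xi_i)$ with $i\ge t$ were identically zero. We force the algorithm to respect the query bound and the domain in this run too. Before rounding, the ideal answer is determined by the query, by $u_1,\dots,u_t$, and by the vectors $U_ix_t^{i-1}$ for $1\le i\le N$.

Let $\mathcal G$ be the event that, in the ideal run,
\[
|\xi_i(x_t)|\le\tfrac18\quad\text{for all }1\le t\le T+1\text{ and }t\le i\le N .
\]
On $\mathcal G$, the Cauchy--Schwarz inequality gives $\sigma(x_t)\le2\sqrt{T/N}+\frac18<\frac14$. The suppressed terms then vanish in a neighborhood of each query. Hence the real and ideal runs coincide, and $\chi(x_{T+1})=1$. It remains to show that $\Pr(\mathcal G)\ge0.99$.

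Let $\mathcal F_t$ be generated by the coins of the algorithm, the variables $\omega$, the vectors $u_1,\dots,u_t$, and all $U_ix_j^{i-1}$ with $j\le t$. Then $x_{t+1}$ is $\mathcal F_t$-measurable. Each revealed vector is the image, under some $U_i$, of a vector determined by earlier data. By invariance of the Haar measure, the matrices $U_i$ are therefore independent given $\mathcal F_t$, and each is uniform among the orthogonal matrices that agree with its revealed values.

Put $\eta=N/(d_0-N)$. We claim that for $0\le t\le T$, for $t<i\le N$, and for every $\mathcal F_t$-measurable orthogonal projector $P$ of rank at most $N$,
\begin{equation}\label{eq:proj}
\E\|Pu_i\|^2\le i\eta .
\end{equation}
We use induction on $i$. Let $P'$ project onto the span of $x_1^{i-1},\dots,x_t^{i-1}$. Since $i>t$, this is the subspace on which $U_i$ has been revealed. Condition on $\mathcal F_t$ and on $U_1,\dots,U_{i-1}$. Then $u_i$ is the sum of the fixed vector $U_iP'u_{i-1}$ and a random vector. The random vector is uniform on a centered sphere of radius at most $1$, in a subspace of dimension at least $d_0-N$. Consequently,
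\[
\E\|Pu_i\|^2\le\E\|P'u_{i-1}\|^2+\eta .
\]
If $t=0$, then $P'=0$; this covers the case $i=1$. Otherwise $P'$ is $\mathcal F_{t-1}$-measurable and $i-1>t-1$, so the induction hypothesis bounds the first term by $(i-1)\eta$. This proves~\eqref{eq:proj}.

For $i\ge t$, apply~\eqref{eq:proj} at time $t-1$ to the projector onto the span of $x_t^i$. This gives $\E\,\xi_i(x_t)^2\le4N^2\eta$. By Markov's inequality and a union bound over at most $N^2$ pairs, $\mathcal G$ fails with probability at most $256N^4\eta=0.01$.
\end{proof}

\subsection{The reduction}

Suppose that the algorithm in Theorem~\ref{thm:lower} exists. By decreasing $c$, we may assume that $\e^cT_\alpha\ge1$. Fix an integer $J\ge\max\{2,3/c\}$. Given a \textsc{Pure-Circuit} instance with $n$ nodes, where $n$ is large, put
\[
r=n^{-J},\qquad \e=\kappa r^q/M,\qquad\delta=\delta(\e),\qquad
N=\Bigl\lfloor\max\Bigl\{\frac{\delta}{32r^{q+1}},\ (4r^{q+1})^{-2/(p+1)}\Bigr\}\Bigr\rfloor .
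\]
Then $r\le1/M$ and~\eqref{eq:margin} holds. By Lemma~\ref{lem:valid}, \eqref{eq:F} is a normalized instance for every choice of the $U_i$.

Since $r^{q+1}=(M\e/\kappa)^\alpha$, $M=O(n)$ and $\alpha\le2$, we have $N=\Omega(n^{-2}T_\alpha)$. On the other hand, $\e^c\le n^{-3}$, so the query bound $T$ of the algorithm satisfies $T+1=O(n^{-3}T_\alpha)$. Thus $256(T+1)\le N$ for large $n$.

Run the algorithm on~\eqref{eq:F} with Haar distributed $U_i$. By Lemma~\ref{lem:hide}, with probability at least $\frac23-0.01$ its output $(x,y)$ has residual at most $\e$ and satisfies $\chi(x)=1$. The second block of $F(x,y)$ is then $\kappa H(y)$. On a product set, each of the two residuals is at least the corresponding residual of either block. So $y$ has residual at most $\kappa r^q/M$ for $\kappa H$, and Lemma~\ref{lem:gadget}(iii) turns it into a solution of the circuit.

It remains to simulate this experiment in time $\poly(n)$. The quantities $1/\e$, $N$ and $d$ are polynomial in $n$. So are the running time of the algorithm, the number of entries it receives, and every precision $\beta$ it requests. For any $\beta'=\poly(n)$, the matrices $U_i$ can be sampled to $\beta'$ bits in polynomial time, with total failure probability at most $0.01$, by orthonormalizing Gaussian matrices. The unrounded answers are explicit $\poly(n)$-Lipschitz functions of these matrices, so they can be computed with error $2^{-\beta'}\poly(n)$. Because of the random shift $\omega$, such an error changes a rounded entry with probability at most $2^{\beta-\beta'}\poly(n)$. For a large enough polynomial $\beta'$, the probability that any entry changes is at most $0.01$. We stop the simulation if the algorithm exceeds its time bound.

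We thus solve \textsc{Pure-Circuit} in polynomial time with probability greater than $1/2$. Solutions can be checked efficiently, so repetition amplifies the success probability. Since \textsc{Pure-Circuit} is PPAD-complete, the theorem follows. \qed

\end{document}
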